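# Universal Mean-Payoff Learning under Parity Constraints in Finite Systems with Non-Markov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-payoff learning along a single run of an unknown finite system whose state may be hidden. The system is driven by noise that does not react to the learner and need not be Markovian. The learner sees its rewards and signals, which take finitely many values, and knows only a parity automaton that abstracts the system.

(i) One strategy is asymptotically optimal in every such system under every stationary noise. Almost surely, from some time on, a strategy that takes over cannot obtain a larger mean payoff, even if it knows the system and the law of the noise. If the system is strongly connected and every finite noise pattern occurs, this holds from time zero.

(ii) Call the noise smooth if the conditional probability of each noise letter is bounded away from zero. Under smooth noise, stationary or not, the same strategy has no regret, in the same sense, against all finite-memory controllers.

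(iii) For smooth noise, and automata whose states are all winning, we characterize the systems in which a learner can satisfy the parity objective and match, from time zero, the competitors that satisfy it. The condition is decidable in polynomial time. When it holds, a strategy independent of the system wins almost surely and succeeds with probability 1. Given the smoothness bound, another wins surely and succeeds with probability $1-\gamma$. When it fails, no strategy succeeds with probability close to 1 in all hidden Markov environments.

All guarantees are asymptotic, and the strategies use infinite memory.

## 1 Introduction

**Correct learning and the Markov assumption.** A controller that learns on the job should become efficient in the environment it actually meets, and it should never break its specification. Křetínský, Pérez and Raskin [12] showed how to have both in a Markov decision process (MDP) whose support and minimal transition probability are known. Their strategies estimate the transition probabilities, optimize the mean payoff in the estimated model, and watch over a parity objective.

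Their correctness argument needs only the support. Their efficiency argument needs the visible state to be a Markov state for the environment. This is a strong demand, since that state usually comes from the specification or from an abstraction. Traffic, demand and weather have their own memory, and the system may have components that the abstraction omits. There are then no transition probabilities to estimate. We ask whether optimal and correct learning is still possible, and for which systems.

**Problem statement.** We replace the MDP by a *plant*: a finite machine whose next state depends on its current state, the action, and a noise letter. The learner knows a parity automaton onto which the plant projects. It does not know the plant, the size of the plant, or the law of the noise, and it need not see the noise. The noise is exogenous, so every effect of the actions passes through the finite, possibly hidden, state. We compare the learner with a competitor that faces the same realization of the noise.

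**Contributions.** We consider two incomparable assumptions. The noise is *stationary* if its law is shift invariant; no mixing or ergodicity is required. It is *smooth* if every letter has conditional probability at least some $\pi>0$ given the past. Smoothness is the lower bound of [12] without the Markov property.

1. A single strategy is asymptotically optimal, among all strategies, in every plant under stationary noise. Under smooth noise it eventually has no regret against any finite-memory controller. In a strongly connected plant where every noise pattern occurs, both guarantees hold from time zero (Thm. 9).
2. We introduce a polynomial-time condition on plants, *confluence*. For confluent plants and smooth noise, the guarantees from time zero hold against all competitors that satisfy the parity objective. They hold with probability $1-\gamma$ under a sure constraint (Thm. 14), and with probability 1 under an almost-sure one (Thm. 15). As in [12], losing states are assumed to have been removed.
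3. Confluence is necessary, even for a learner that knows the plant and sees its state (Thm. 16).

So our strategies work for every plant for which any strategy works. The main obstacle is that exploration must be undone *along the realized noise*, and the noise never repeats on request. We show that the necessary ability to recover follows from the finiteness of the plant.

**Example: two rooms and a hall.** A robot moves freely between two rooms of priority 2 through a hall. The rewards in the rooms depend on unobserved weather. If the hall has priority 0, the plant is confluent. The robot then learns to play optimally for every stationary weather, however long its memory.

If the hall has priority 1, the robot may change rooms only finitely often. In an MDP it can test both rooms and then commit [12]. Now suppose that only one room ever pays, and only while a slowly changing hidden switch is on. No finite test is reliable. This plant is not confluent.

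**Related works.** Mean-payoff optimization under a sure parity constraint was solved for known MDPs in [3] and for unknown ones in [12]. We reuse their growing deadlines. Regret minimization on known synthesis arenas is studied in [11].

Algoet [2] treats stationary ergodic processes that are observed and that the decisions do not influence. When the actions do have an influence, optimal learners are known for Markov environments of finite order [8], for connected partially observable MDPs [7], and for countable classes that satisfy a recoverability condition [14]. The class of stationary environments is uncountable and admits no uniform mixing rate.

For adversarially changing dynamics, regret bounds have been obtained by assuming uniform mixing [1] or an oracle that catches up with any policy [6]. Our strategy adapts the algorithm of Feige, Koren and Tennenholtz [9] for competing with stateful policies. The falling threshold and the random time scale are theirs. In their model the learner can jump to any state of a competitor by guessing it. Here the state belongs to the plant.

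Lemma 4 uses a minimal-rank argument of the kind familiar from road colouring [5]. It is close to the Protasov–Voynov theorem [13] and its extension in [4].

**Structure of the paper.** Sect. 2 defines the model. Sect. 3 treats learning without constraints. Sects. 4 and 5 add sure and almost-sure parity constraints, and Sect. 5 also contains the converse. The three longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Automata and end components

An *automaton* $\mathcal A=(Q,A,T,p)$ has finite sets of states and actions, transitions $T\subseteq Q\times A\times Q$, and priorities $p:Q\to\mathbb N$. An action is *available* in $q$ if it labels a transition from $q$. Every state has an available action. An infinite path *satisfies parity* if the least priority it sees infinitely often is even.

An *end component* (EC) is a nonempty set $C$ of state–action pairs such that all their successors are states of $C$ and the induced graph is strongly connected. It is *good* (a GEC) if its least priority is even. The union of two GECs that share a state is a GEC. Hence the inclusion-maximal GECs are disjoint.

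The automaton is *almost-surely good* if a GEC is reachable from every state. It is *surely good* if parity can be enforced on all paths from every state. In that case one memoryless deterministic strategy does so from all states.

### 2.2 Plants and environments

**Definition 1 (Plants).** A *plant over* $\mathcal A$ is a tuple $\mathcal P=(S,s_0,\Sigma,\Delta,v)$. Here $S$ is a finite set of states, $s_0\in S$, $\Sigma$ is a finite noise alphabet, and $v:S\to Q$ gives the *visible state*. For every $a$ available in $v(s)$ and every $x\in\Sigma$ there is a successor $\Delta(s,a,x)\in S$, and
$$\{v(\Delta(s,a,x)) : x\in\Sigma\}=\{q : (v(s),a,q)\in T\}.$$

A plant is itself an automaton, with priorities $p\circ v$, so it has ECs. Every finite system in which all actions are always available is a plant over a one-state automaton.

For $X\subseteq S$ and $u\in\Sigma^*$, let $X\cdot u$ be the set of states reachable from $X$, by some choice of actions, when the noise spells $u$. We write $X\cdot_C u$ if only pairs of the EC $C$ may be used.

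**Definition 2 (Environments).** An *environment* is a random sequence $e=(e_t)_{t\ge0}$ with values in a finite set. Each $e_t=(x_t,r_t,o_t)$ consists of a letter $x_t\in\Sigma$, a reward function $r_t:S\times A\to[0,1]\cap\mathbb Q$, and a signal function $o_t:S\times A\to\mathbb N$. The environment is

- *stationary* if $(e_{t+1})_{t\ge0}$ has the same law as $(e_t)_{t\ge0}$;
- *$\pi$-smooth* if $\mathbb P[x_t=y\mid e_0,\dots,e_{t-1}]\ge\pi$ for all $t$ and all $y\in\Sigma$;
- *smooth* if it is $\pi$-smooth for some $\pi>0$.

Playing $a_t$ in $s_t$ yields the reward $r_t(s_t,a_t)$ and the signal $o_t(s_t,a_t)$, and leads to $s_{t+1}=\Delta(s_t,a_t,x_t)$.

The MDPs of [12] are a special case. Take $S=Q$, let a letter choose a successor for every state–action pair, and draw the letters independently. This environment is stationary and smooth. Partially observable MDPs with observed rewards arise in the same way.

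### 2.3 Strategies and regret

A *history* lists the visible states, actions, rewards and signals so far. A *strategy* maps histories to distributions over available actions. Its coins are independent of the environment. For a history $h$, the strategy $\tau_h$ behaves as $\tau$ would after $h$; it is arbitrary if started in a different visible state.

A *controller* is a deterministic finite-memory strategy that distinguishes only finitely many rewards and signals. There are countably many controllers.

A *position* is a pair $(s,t)$ of a plant state and a time. To *launch* a strategy at $(s,t)$ is to start it afresh in $s$ against $e_t,e_{t+1},\dots$.

If a run $\rho$ has rewards $y_0,y_1,\dots$, its mean payoff is $\mathrm{MP}(\rho)=\liminf_n\frac1n\sum_{t<n}y_t$. It has *no regret* against a run $\rho'$ with rewards $y'_t$ if
$$\limsup_n\frac1n\sum_{t<n}(y'_t-y_t)\le0 .$$
This implies $\mathrm{MP}(\rho)\ge\mathrm{MP}(\rho')$. Rewards before a launch count as 0. Runs that we compare always face the same realization of $e$.

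We use Birkhoff's ergodic theorem and two standard martingale facts [10]. By the *conditional Borel–Cantelli lemma*, adapted events whose conditional probabilities have infinite sum almost surely occur infinitely often. By the *strong law*, martingale differences with $\sum_j\mathbb E[Y_j^2]/j^2<\infty$ satisfy $\sum_{j\le n}Y_j=o(n)$ almost surely.

**Lemma 3.** In a smooth environment, under any strategy, the state–action pairs of the plant that are used infinitely often almost surely form an EC.

*Proof.* By conditional Borel–Cantelli, each such pair is used infinitely often with every letter. So the set is closed under successors. It is strongly connected because the run eventually uses no other pairs. ∎

## 3 Universal Learning: the Unconstrained Case

Fix a plant $\mathcal P$ and ignore the priorities.

**Yardstick.** In an arbitrary plant the first action may already be a fatal mistake. In [12] the learner is therefore measured against the end component in which it ends up. We use the following analogue. A strategy $\tau$ *takes over at time $t$* if the learner plays the first $t$ steps and $\tau$, given the history, plays the rest. We want no late takeover to be profitable. A takeover at time 0 is simply the run of $\tau$.

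### 3.1 Recovery words and tracks

For a word $w$, let $F_w=\{X\cdot w: X\subseteq S\}$. Call $w$ a *recovery word* if $|F_w|$ is as small as possible. The next lemma also applies to any EC $C$, with $\cdot_C$ in place of $\cdot$.

**Lemma 4.** Let $w$ be a recovery word and $u$ any word.

1. Every word that has $w$ as a factor is a recovery word, and $X\mapsto X\cdot uw$ permutes $F_w$.
2. If $X\cdot wu=Y\cdot wu$, then $X\cdot w=Y\cdot w$.
3. If the plant is strongly connected and $s'\in s\cdot u$, then $s'\cdot w=s\cdot uw$.

*Proof.* We have $F_{uw}\subseteq F_w$, and $F_{wu}$ is an image of $F_w$. This gives the first claim. The map $X\mapsto X\cdot uw$ sends $F_w$ onto $F_{wuw}\subseteq F_w$, so by minimality it is a permutation. Item 2 follows by applying this injective map to $X\cdot w$ and $Y\cdot w$.

Each of these permutations preserves inclusion. So does its inverse, which is one of its powers. It therefore permutes the minimal nonempty members of $F_w$, which we call atoms. For item 3, take an atom $Y$ and a word $u'$ with $s\in Y\cdot u'$. Then
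$$\emptyset\ne s'\cdot w\subseteq s\cdot uw\subseteq Y\cdot u'uw .$$
All three sets lie in $F_w$, and the last is an atom. Hence they are equal. ∎

Item 3 says that whenever the noise spells $w$, the learner can undo all of its earlier choices.

Now fix a noise sequence $x$. The *cone* of a position $(s,t)$ at time $n\ge t$ is the set $s\cdot x_t\cdots x_{n-1}$. The positions $(s',n)$ with $s'$ in this set are *reachable* from $(s,t)$. Two positions are *equivalent*, written $\sim$, if their cones agree at some time, and hence at all later times. A position is *final* if it is equivalent to every position reachable from it. A *track* is an equivalence class of final positions.

**Lemma 5.** A final position is reachable from every position. All positions reachable from a final position are final and lie in its track. There are at most $|S|$ tracks.

*Proof.* If a position is not final, it reaches one whose cone is strictly smaller at all late times. Cones are nonempty, so this can be repeated fewer than $|S|$ times. The second claim follows from the transitivity of reachability. Consequently, positions of distinct tracks have disjoint cones, which gives the bound. ∎

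Tracks play the role that bottom end components play in an MDP. To measure how quickly one can move within them, define the *delay* $D(t)$ as the least $c\ge1$ such that:

- **(D1)** every position at time $t$ reaches a final position at time $t+c$;
- **(D2)** any two positions at time $t$ in the same track have the same cone at time $t+c$.

The delay is finite, and both properties persist for larger $c$. Call $x$ *tame* if the upper density of $\{t: D(t)>c\}$ tends to 0 as $c\to\infty$. Call $x$ *rich* if every finite word occurs in it, and hence occurs infinitely often.

The noise is almost surely rich in a smooth environment. The same holds in a stationary ergodic environment that gives every word positive probability.

**Lemma 6.**

1. Let $x$ be rich. Every position whose state lies in a bottom strongly connected component (BSCC) of the plant is final. The cone of every final position eventually lies in one BSCC.
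2. In a stationary or smooth environment, $x$ is almost surely tame.

*Proof.* (1) Let $s$ lie in a BSCC, and let $(s',t')$ be reachable from $(s,t)$. A recovery word of that BSCC occurs after time $t'$. By Lemma 4(3), the two cones agree at the end of this occurrence.

Next, treating the states one after another, we build a word $w_0$ such that $s\cdot w_0$ meets a BSCC for every $s$. Since $w_0$ occurs infinitely often, every position reaches a position in a BSCC. A final position is equivalent to the one it reaches.

(2) $D(t)$ is a fixed finite-valued measurable function of $x_tx_{t+1}\cdots$. In the stationary case, the density of $\{t:D(t)>c\}$ is the probability of $D(0)>c$ given the invariant $\sigma$-field. This tends to 0 almost surely.

In the smooth case, let $W=w_0w$, where $w$ is a recovery word of the whole plant. If $W$ occurs within $[t,t+c)$, then $D(t)\le c$: item 1 gives (D1), and Lemma 4(2) gives (D2). Given the past, $W$ is absent from this interval with probability at most $(1-\pi^{|W|})^{\lfloor c/|W|\rfloor}$. Apply the strong law along each residue class of $t$ modulo $c$. It shows that the same number bounds the upper density of such $t$. ∎

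### 3.2 Finite-memory competitors

As a tool, we allow *randomized controllers*. At time $t$, such a controller may also compare a uniform random number $\omega_t\in[0,1]$ with finitely many fixed rationals. All randomized controllers share one independent sequence $(\omega_t)$, which the learner draws. Enumerate them as $\kappa_1,\kappa_2,\dots$. A different initial memory state counts as a different controller.

**Learning strategy.** The strategy $\sigma_\infty$ plays in episodes. An episode with parameter $k\ge4$ has length $B_k=d^{H+1}$, where $d=k^3$ and $H=k^6$. It draws a scale $\ell\in\{1,\dots,H\}$ uniformly. It is then cut into *blocks*, each consisting of $d$ *segments* of length $m=d^\ell$.

At the start of a block, set $\theta=1$. Repeat the following two steps until the block ends.

1. *Restart*, for one segment. Draw $i\in\{0,\dots,m-1\}$ uniformly and play $i$ uniformly random actions. Then launch a controller, choosing $\kappa_j$ with probability $2^{-j}$.
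2. *Test.* Keep running this controller, segment after segment, until the average reward of a segment is below $\theta$. Then decrease $\theta$ by $1/k^2$.

The $j$-th episode uses the largest $k\ge4$ with $B_k\le j^{1/4}$, or $k=4$ if there is none. Every episode is preceded by a *patrol* of $|Q|$ uniformly random actions. Patrols occupy a set of times of density zero, and they matter only for parity.

**Proposition 7.** Fix $(\omega_t)$ and a realization of $e$ whose noise is tame. Start $\sigma_\infty$ at any position. Almost surely its run enters a track, and it has no regret against any randomized controller launched at any position of that track.

*Proof sketch.* At most scales, the competitor earns nearly the same in all segments of most blocks. By (D2), a restart has a fixed positive chance of reproducing the competitor's state and memory exactly. So the threshold is unlikely to fall far below the competitor's average. See Appendix A. ∎

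### 3.3 Arbitrary competitors

**Proposition 8.** Let the environment be stationary, and let $\tau$ be a deterministic strategy. Almost surely, the following holds for every final position and every $\varepsilon>0$. Some randomized controller launched at that position has mean payoff at least that of $\tau$ launched there, minus $\varepsilon$.

*Proof sketch.* Since there are finitely many tracks, an opportunity that arises once in a track arises in it again and again. The controller repeatedly guesses when the next opportunity comes, imitates a long finite piece of $\tau$, and gives up as soon as it falls behind. See Appendix B. ∎

**Theorem 9.** The strategy $\sigma_\infty$ depends only on $\mathcal A$. For every plant over $\mathcal A$ and every stationary or smooth environment, there is an almost surely finite random time $t_0$ with the following properties.

1. Almost surely, $\sigma_\infty$ has no regret against any controller that takes over at any time $t\ge t_0$.
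2. If the environment is stationary, then for every strategy $\tau$, almost surely, no takeover by $\tau$ at a time $t\ge t_0$ yields a larger mean payoff than $\sigma_\infty$.
3. If the plant is strongly connected and the noise is almost surely rich, then $t_0=0$.

*Proof.* Let $t_0$ be the first time at which the learner's position is final. Lemma 6(2) and Proposition 7 show that $t_0$ is finite, and they give item 1.

For item 2, fix the coins of $\tau$ and apply Proposition 8 to each of the countably many strategies $\tau_h$. By Proposition 7, the learner matches all the resulting controllers.

Item 3 is Lemma 6(1). ∎

The time $t_0$ does not depend on $\tau$. So, in a stationary environment, the best possible takeover at time $t$ raises the expected mean payoff by at most $\mathbb P[t_0>t]$. This tends to 0.

**Optimality.** Some assumption on the noise is needed.

**Proposition 10.** There are a strongly connected plant and an environment with rich noise in which every strategy almost surely has regret against some controller that plays from time 0.

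*Proof.* Take a hall and two rooms. The letter *open* sends every state to the hall. Under the letter *shut*, the rooms are absorbing and the action in the hall chooses a room.

For $j=1,2,\dots$, the noise spells the $j$-th finite word, then *open*, and then *shut* for $j$ times the time elapsed so far. During this last stretch one room, chosen by a fresh fair coin, pays 1 per step. All other rewards, and all signals, are 0.

The learner is almost surely locked in the wrong room infinitely often. Each time, one of the two constant controllers ends the stretch ahead by $1-o(1)$ per step. ∎

## 4 Universal Learning under a Sure Parity Constraint

### 4.1 Confluent plants

States $s,s'$ are *twins* if $s,s'\in s_0\cdot u$ for some word $u$. They are *joinable* if they lie in the same maximal GEC $C$ of the plant and $(s\cdot_Cu)\cap(s'\cdot_Cu)\neq\emptyset$ for some word $u$.

**Definition 11 (Confluence).** A plant is *confluent* if any two twins that both lie in GECs are joinable.

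**Lemma 12.** Confluence is decidable in time polynomial in the size of the plant. A plant that forms a single GEC is confluent.

*Proof.* The maximal GECs are found by the usual iterated EC decomposition, deleting the states of least priority whenever that priority is odd. Being twins and being joinable are reachability questions on pairs of states that read a common letter. The second claim follows from Lemma 4(3). ∎

**Yardstick.** From now on, competitors play from time 0. A competitor counts whenever its own run satisfies parity. In particular, all surely winning and all almost-surely winning competitors count.

### 4.2 Committing to a good end component

Let $\mathcal A$ be almost-surely good. Let $\sigma_0$ be a memoryless deterministic strategy under which a GEC is reachable from every state. If $\mathcal A$ is surely good, we take $\sigma_0$ to be surely winning. This is possible because the BSCCs of such a strategy are GECs.

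**Learning strategy.** The strategy $\hat\sigma$ follows $\sigma_0$ until the visible state lies in a GEC of $\mathcal A$. Let $G$ be the maximal GEC containing that state. From then on, $\hat\sigma$ plays $\sigma_\infty$ for the automaton $G$.

**Proposition 13.** For every confluent plant and every smooth environment, the following hold.

- **(a)** Almost surely, $\hat\sigma$ has no regret against any controller whose run satisfies parity.
- **(b)** If the environment is also stationary, then for every strategy $\tau$, almost surely: if the run of $\tau$ satisfies parity, its mean payoff is at most that of $\hat\sigma$.

*Proof.* By smoothness, some $G$ is reached almost surely. Let $\mathcal P_G$ be the plant restricted to the states over $G$ and the actions of $G$. Cones and tracks below refer to $\mathcal P_G$. By Proposition 7 and Lemma 6, the learner enters a track and eventually stays in a BSCC $C$ of $\mathcal P_G$.

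*The component $C$, with all actions of $G$, is a maximal GEC of $\mathcal P$.* Paths of $G$ lift to the plant, so $C$ projects onto $G$ and is good. Let $C'\supseteq C$ be a GEC of the plant. By Definition 1, it projects to a GEC of $\mathcal A$. This projection meets $G$ and so is contained in $G$. Hence $C'$ uses only actions of $G$. Since $C$ is closed under these actions and $C'$ is strongly connected, $C'=C$.

*A competitor that satisfies parity ends in the learner's track.* By Lemma 3, it eventually uses only the pairs of one GEC. At every time, its state $s'_t$ and the learner's state $s_t$ are twins. By confluence, that GEC is contained in $C$.

Choose a late time $t$ at which a recovery word $w$ of $C$ begins. Pick $z\in s_t\cdot_Cw$ and $z'\in s'_t\cdot_Cw$. These states are twins, so there are a word $u$ and a state $y\in(z\cdot_Cu)\cap(z'\cdot_Cu)$. By Lemma 4(3),
$$s_t\cdot_C wuw=y\cdot_Cw=s'_t\cdot_Cwuw .$$
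Lemma 4(2) now gives $s_t\cdot_Cw=s'_t\cdot_Cw$. So $(s_t,t)\sim(s'_t,t)$, and both positions are final by Lemma 6(1).

From time $t$ on, the competitor plays only actions of $G$. If it is a controller, it thus agrees with a controller for $G$, and Proposition 7 gives (a).

For (b), fix the coins of $\tau$. Turn each $\tau_h$ into a strategy for $G$ by replacing forbidden actions. Apply Proposition 8 to these countably many strategies, for each $G$, and then apply Proposition 7. ∎

### 4.3 Deadlines

**Theorem 14.** Let $\mathcal A$ be surely good and let $\pi,\gamma\in(0,1)$. There is a strategy, depending only on $\mathcal A$, $\pi$ and $\gamma$, with the following properties.

1. Every run consistent with it satisfies parity, in every plant and for every realization of every environment.
2. For every confluent plant and every $\pi$-smooth environment, it has guarantees (a) and (b) of Proposition 13 on an event of probability at least $1-\gamma$. This event does not depend on the competitor.

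*Proof.* Whatever the past, a patrol visits a state of least priority in $G$ with probability at least $\zeta=(\pi/|A|)^{|Q|}$. Choose $j_0$ with $\sum_{j\ge j_0}(1-\zeta)^j\le\gamma$. Divide the patrols into consecutive groups of sizes $j_0,j_0+1,\dots$.

Play $\hat\sigma$, but switch to $\sigma_0$ forever if a whole group misses the least priority of $G$. Every run either follows $\sigma_0$ from some point on, or stays in $G$ and sees its least priority infinitely often. In both cases it satisfies parity.

The switch has probability at most $\gamma$. Without it, the run is that of $\hat\sigma$. ∎

**Optimality.** One cannot take $\gamma=0$, already for MDPs [12, Sect. 4.1].

## 5 Universal Learning under an Almost-Sure Parity Constraint

### 5.1 The case of a confluent plant

Without deadlines, the learner need not know $\pi$.

**Theorem 15.** Let $\mathcal A$ be almost-surely good. The strategy $\hat\sigma$ depends only on $\mathcal A$. In every plant and every smooth environment, it satisfies parity almost surely. If the plant is confluent, it also has guarantees (a) and (b) of Proposition 13.

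*Proof.* Some $G$ is reached almost surely. By conditional Borel–Cantelli, infinitely many patrols see its least priority. The rest is Proposition 13. ∎

If the plant is a single GEC, then $\hat\sigma$ plays $\sigma_\infty$ from the start. By Theorem 9, the competitors in Theorems 14 and 15 then need not satisfy parity. For MDPs, this recovers the infinite-memory results of [12] on good end components.

### 5.2 The case of a non-confluent plant

Call an environment *simple* if it is a function of a stationary irreducible finite Markov chain, and each $x_t$ is uniform and independent of the past. Simple environments are stationary, ergodic and $1/|\Sigma|$-smooth.

**Theorem 16.** For every non-confluent plant there is $\gamma_0>0$ with the following property. For every strategy $\sigma$ there is a simple environment in which, with probability at least $\gamma_0$,

- the run of $\sigma$ violates parity, or
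- the run of $\sigma$ has mean payoff 0, while the run of some controller satisfies parity and has mean payoff $1/2$.

The signals of this environment reveal the plant's state and the noise letters.

*Proof sketch.* Two random walkers follow the noise from twins that are not joinable. A run that satisfies parity must eventually give up on one of them. That walker carries the reward, but only while a slow hidden switch is on. See Appendix C. ∎

**Optimality.** In Theorem 16, $\sigma$ may be designed for the plant. Suppose that, for every $\gamma>0$, some strategy satisfies parity and comes within $1/3$ of the mean payoff of every controller that satisfies it, with probability $1-\gamma$ in all simple environments. Then the plant is confluent. Hence the strategies of Theorems 14 and 15 handle it under smooth noise of any kind, without knowing it.

The guarantee of [12] for end components that are not good therefore does depend on the Markov assumption.

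## 6 Conclusion

In a finite system with exogenous stationary noise, observing one's own rewards is enough for asymptotically optimal play. Under smooth noise, confluence is exactly what makes optimal play from time zero compatible with a parity constraint.

We have made no attempt at efficiency. For non-stationary rewards, the lower bound of [9] already rules out regret bounds of the form $n^{1-\varepsilon}$. It would be useful to find natural assumptions that restore such bounds. We also leave open the characterization under parity constraints for stationary noise that is not smooth.

## A Proof of Proposition 7

All probabilities refer to the learner's coins other than $(\omega_t)$.

Fix a randomized controller and a final position $(s^*,t^*)$. Call the run of this controller from that position the *reference*. It is a fixed run. Let $f(t)$ be its reward at time $t$. Choose $J$ such that the controller, with each choice of initial memory state, is among $\kappa_1,\dots,\kappa_J$.

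Fix $c\ge1$. Let $g(t)=1$ if $D(t)>c$, and $g(t)=0$ otherwise. Put $\zeta=2^{-J}|A|^{-c}/4$.

Consider an episode with $k^3\ge4c$, and let $\delta$ be the mean of $g$ over it. Call a block *regular* if:

- for both $f$ and $g$, the mean over each segment is within $1/k$ of the mean over the block; and
- the mean of $g$ over the block is at most $1/4$.

**Step 1: the expected fraction of irregular blocks is at most $2/k+4\delta$.** This is a form of the local repetition lemma of [9].

Cut the episode into intervals of length $d^\ell$. Let $M_\ell\in[0,1]$ be the average, over these intervals, of the squared mean of $f$. Then $M_\ell-M_{\ell+1}$ is the average, over the blocks of scale $\ell$, of the variance of their segment means. These differences sum to at most 1.

A block in which some segment deviates by more than $1/k$ has variance above $1/(dk^2)$. So the expected fraction of such blocks is at most $dk^2/H=1/k$. The same bound holds for $g$. By Markov's inequality, the second condition fails in a fraction at most $4\delta$ of the blocks.

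**Step 2: restarts in a regular block.** Let the restart occupy the segment $[a,a+m)$. The mean of $g$ there is at most $1/2$. So at least $m/2-c\ge m/4$ times $t\in[a,a+m-c)$ have $D(t)\le c$.

With probability at least $1/4$, the launch happens at time $t+c$ for such a $t$. The $c$ actions before the launch are then uniformly random. Conditionally on any past, this has two consequences.

- By (D1), the restart reaches a final position with probability at least $|A|^{-c}/4$.
- Suppose that $a\ge t^*$ and that the learner is in the reference's track. By (D2), with probability at least $\zeta$, it launches the reference's controller in the reference's current plant state and memory state.

In the second case we call the restart *exact*. After an exact restart, the two runs coincide until the next restart or the end of the block.

**Step 3: regret in a regular block.** Suppose the block starts in the reference's track at a time at least $t^*$. Let $\mu$ be the mean of $f$ over the block.

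After an exact restart with $\theta\le\mu-1/k$, no test fails. The interval $(\mu-2/k,\ \mu-1/k]$ contains $k$ multiples of $1/k^2$. So $\theta$ falls to $\mu-2/k$ or below with probability at most $(1-\zeta)^k$. If it does not, every segment that passes its test has mean above $\mu-2/k$.

No test fails at $\theta=0$. Hence at most $2k^2+1$ of the $k^3$ segments are restarts or failed tests. The expected regret per step in the block is therefore at most $5/k+(1-\zeta)^k$.

Together with Step 1, this bounds the regret of an episode that starts in the reference's track at a time at least $t^*$. Given the past, its expected regret per step is at most
$$7/k+(1-\zeta)^k+4\delta. \tag{1}$$

**Step 4: the learner enters a track.** By tameness, choose $c$ such that $g$ has upper density below $1/8$. Then infinitely many episodes have $\delta\le1/8$, $k\ge8$ and $k^3\ge4c$.

By Step 1, each of them contains a regular block with probability at least $1/4$. Every block begins with a restart. By Step 2, each of these episodes therefore reaches a final position with conditional probability at least $|A|^{-c}/16$. So the learner enters a track almost surely. By Lemma 5, it stays there.

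**Step 5: summing up.** Let $c$ be arbitrary again. Let $R_j$ be the total regret of episode $j$ if that episode starts in the reference's track at a time at least $t^*$. Otherwise let $R_j=0$. Since $|R_j|=O(j^{1/4})$, the strong law gives
$$\sum_{j\le n}\big(R_j-\mathbb E[R_j\mid\text{past}]\big)=o(n).$$

The patrols and the last, unfinished episode take a vanishing fraction of the time. Moreover, $k\to\infty$. So, if the learner enters the reference's track, (1) bounds the limit superior of its average regret by four times the upper density of $g$. This tends to 0 as $c\to\infty$.

There are countably many references and countably many values of $c$. The conclusion thus holds almost surely for all of them at once. ∎

## B Proof of Proposition 8

Fix a state $z$, integers $m,K\ge1$, a history $h$ of $m$ steps, and a rational $\mu\in[0,1)$. Call a time $t$ *favourable* if:

- $(z,t)$ is final and $D(t)\le m$;
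- $\tau$, launched at $(z,t)$, produces the history $h$ in its first $m$ steps; and
- its subsequent rewards $y_1,y_2,\dots$ satisfy $\sum_{i\le n}(y_i-\mu)\ge-K$ for all $n$.

We say that such a time belongs to the track of $(z,t)$.

If $\tau$, launched at a final position $(z,t)$, has mean payoff above $\mu$, then $t$ is favourable for some $m,h,K$. There are countably many choices of parameters. So it suffices to prove the following for each choice.

> Almost surely, from every position of a track that has a favourable time, randomized controllers achieve mean payoff at least $\mu-\varepsilon$, for every $\varepsilon>0$.

**Step 1: favourable times recur within their track.** Let $E_t$ be the event that $t$ is the last favourable time of its track. It is the same property of $(e_t,e_{t+1},\dots)$ for every $t$. By stationarity, $\mathbb P[E_t]$ does not depend on $t$.

By Lemma 5, at most $|S|$ of these events occur. Hence $\sum_t\mathbb P[E_t]\le|S|$, and so $\mathbb P[E_t]=0$. Almost surely, a track with one favourable time has infinitely many.

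**Step 2: long waits are rare.** For a final position $(s,t)$, let $V(s,t)$ be the least $i\ge0$ such that $t+i$ is a favourable time of its track. Put $V(s,t)=\infty$ if there is none.

Call $t$ *$N$-slow* if $N<V(s,t)<\infty$ for some final $(s,t)$. This is again a fixed property of $(e_t,e_{t+1},\dots)$. The events "0 is $N$-slow" decrease to the empty set as $N\to\infty$. By the ergodic theorem, the $N$-slow times have a density $\delta_N$, and $\delta_N\to0$ almost surely.

**Step 3: the controller.** For integers $N\ge m+K+1$ and $L\ge1$, repeat the following *attempt* forever.

1. Draw $i\in\{0,\dots,2N\}$ uniformly, and play $i+m$ uniformly random actions.
2. Follow $\tau_h$ for $L$ steps. Stop early if the sum of (reward $-\ \mu$) over these steps falls below $-K$.
3. Play $N$ arbitrary actions.

The environment has finitely many rewards and signals, so this is a randomized controller. Over any prefix of an attempt, the sum of (reward $-\ \mu$) is at least
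$$-(2N+m)-(K+1)-N\ge-4N. \tag{2}$$

**Step 4: counting attempts.** Fix a realization of $e$ for which Steps 1 and 2 hold. Launch the controller in a track that has a favourable time. It stays in that track, so $V$ is finite along its run. We count the attempts begun before time $n$, according to the value of $V$ at their starting position $(s,t)$.

*Attempts with $V(s,t)>2N$.* All times in $[t,t+N)$ are then $N$-slow. Every attempt lasts at least $N$ steps, so these intervals are disjoint. There are at most $(\delta_N+o(1))\,n/N$ such attempts.

*Attempts with $V(s,t)\le2N$.* With probability $1/(2N+1)$, the controller draws $i=V(s,t)$. Its position at time $t+i$ is in the track of $(z,t+i)$, and $D(t+i)\le m$. By (D2), some sequence of $m$ actions leads it to the state that $\tau$, launched at $(z,t+i)$, occupies at time $t+i+m$. From there, $\tau_h$ reproduces the run of $\tau$ and is not stopped early.

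So such an attempt lasts at least $L$ steps with conditional probability at least $\zeta=|A|^{-m}/(2N+1)$. At most $n/L+1$ attempts of that length begin before time $n$. By the strong law, there are almost surely at most $(1+o(1))\,n/(\zeta L)$ attempts of the second kind.

By (2), the controller's mean payoff is almost surely at least
$$\mu-4\delta_N-\frac{4N}{\zeta L}.$$
This holds for all $N$ and $L$ simultaneously, and $\zeta$ does not depend on $L$. Choose $N$ large, and then $L$ large. ∎

## C Proof of Theorem 16

Let $s,s'\in s_0\cdot u$ be twins that lie in maximal GECs $C,C'$ and are not joinable. The case $C=C'$ is allowed.

**Two walkers.** Define a Markov chain $(z_t,z'_t)$ on pairs of states of $C$ and $C'$. Both coordinates read the same uniform letter $x_t$. They use independent, uniformly chosen actions $b_t$ of $C$ and $b'_t$ of $C'$.

Every pair that this chain can reach from $(s,s')$ again consists of twins that are not joinable. By extending $u$, we may thus assume that $(s,s')$ lies in a recurrent class $\mathcal R$ of the chain.

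By Lemma 4(1), some nonempty word $w$ is a recovery word of both $C$ and $C'$. The permutations that $uw$ induces in that lemma have finite order. So for some $j\ge1$,
$$s\cdot_Cw(uw)^j=s\cdot_Cw\qquad\text{and}\qquad s'\cdot_{C'}w(uw)^j=s'\cdot_{C'}w .$$

Pick $y\in s\cdot_Cw$ and $y'\in s'\cdot_{C'}w$. Then $y,y'\in s_0\cdot uw$, and they are not joinable. By the displayed equalities, the chain can also reach $(y,y')$ along $uw$ from some pair in $\mathcal R$.

Start the chain in its stationary law on $\mathcal R$, and let $n_0=|uw|$. The event
$$\Omega=\{x_0\cdots x_{n_0-1}=uw\ \text{ and }\ (z_{n_0},z'_{n_0})=(y,y')\}$$
has probability $\beta>0$, which does not depend on $\sigma$. We prove the theorem with $\gamma_0=\beta/12$.

**Three environments.** In all three, the signal $o_t(z,a)$ encodes $x_t$, $\Delta(z,a,x_t)$, $b_{t+1}$ and $b'_{t+1}$. Add an independent stationary on/off switch that flips with probability $\lambda\in(0,1)$ at each step.

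- In $\mathcal E_0$, all rewards are 0.
- In $\mathcal E_\lambda$, the reward is 1 if the switch is on and the plant is in $z_t$. Otherwise it is 0.
- $\mathcal E'_\lambda$ is defined in the same way with $z'_t$.

All three environments are simple.

Let $\kappa$ be the controller that first plays a fixed sequence of actions leading from $s_0$ to $y$ along $uw$. After that, it copies the announced actions $b_t$. It replaces unavailable actions arbitrarily. On $\Omega$, it is in $z_t$ for all $t\ge n_0$. Almost surely on $\Omega$, it thus visits every state of $C$ infinitely often, satisfies parity, and has mean payoff $1/2$ in $\mathcal E_\lambda$. Define $\kappa'$ symmetrically.

**The strategy gives up on a walker.** Run $\sigma$ in $\mathcal E_0$. Suppose that $\Omega$ holds and that the run satisfies parity. By Lemma 3, almost surely there is a time, at least $n_0$, after which the run uses only the pairs of one maximal GEC.

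Suppose that afterwards it is in $z_t$ at some time $t$, and in $z'_{t'}$ at some time $t'\ge t$. Then that GEC equals both $C$ and $C'$. Following the first walker until $t$, and then the run of $\sigma$, leads from $y$ to $z'_{t'}$ inside $C$. The second walker leads from $y'$ to the same state along the same word. So $y$ and $y'$ are joinable, a contradiction.

Hence one of the following events has probability at least $\beta/3$ in $\mathcal E_0$:

1. the run violates parity;
2. $\Omega$ holds, and the run avoids $z_t$ at all large times $t$;
3. $\Omega$ holds, and the run avoids $z'_t$ at all large times $t$.

In the first case, $\mathcal E_0$ proves the theorem. The other two cases are symmetric, so assume the second.

Choose $n$ such that, with probability at least $\beta/4$, $\Omega$ holds and the run avoids $z_t$ for all $t\ge n$. Then choose $\lambda$ so small that the switch is off throughout $[0,n)$ with probability at least $1/3$. These two events are independent.

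On their intersection, induction on time shows that $\sigma$ has the same run in $\mathcal E_\lambda$ as in $\mathcal E_0$ and receives only the reward 0. Meanwhile $\kappa$ satisfies parity and has mean payoff $1/2$. The intersection has probability at least $\beta/12$. ∎
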